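# How Stable Can a Constrained Covariance Estimator Be? Optimal Lipschitz Constants for All Unitarily Invariant Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariance estimate with a noise floor and a bounded condition number can be obtained by projecting the sample covariance matrix onto the constraint set in a unitarily invariant norm. This paper asks how much a perturbation of the sample matrix must be amplified by any rule that enforces these constraints and leaves feasible matrices unchanged. For every norm, dimension $N$, and condition number bound, the least Lipschitz constant is shown to equal the norm of one explicit block triangular truncation, up to a lower-order additive term. An explicit shrinkage estimator attains it to this accuracy. For the nuclear norm the optimum is $\pi^{-1}\log\log N+O(1)$, and no norm is worse, whereas every exact nuclear-norm projection has a constant of order at least $N$. The norms with a dimension-free constant are characterized. For the spectral norm, a scaled diagonal loading is an exact projection with constant at most 2.

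## I. Introduction

An adaptive radar learns the disturbance covariance matrix from a limited amount of secondary data. Two pieces of prior knowledge are often available: a lower bound on the white noise power and an upper bound on the condition number. Gaussian maximum likelihood estimators under such constraints are derived in [2], [3]. Tanaka and Nakata [4] study the nearest well-conditioned matrix in a unitarily invariant norm. Aubry, De Maio, and Pallotta [1] impose both constraints and obtain one distribution-free estimator for each such norm. All of these methods clip the sample eigenvalues.

The sample matrix is itself subject to quantization, rounding, and the replacement of snapshots. In [1], the estimate is shown to depend continuously on it for strictly convex norms and for the spectral norm. This leaves open the size of the amplification, and whether a different way of enforcing the constraints would reduce it.

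For a *fixed* scalar function applied to the eigenvalues, the corresponding question is well understood. The absolute value, and hence clipping at a fixed level, has no dimension-free Lipschitz constant in the spectral or nuclear norm [5], [6]. It has one exactly when triangular truncation is bounded in the given norm [7]. All Lipschitz functions have one in the Schatten $p$-norms with $1<p<\infty$ [8], and its optimal order is $p^2/(p-1)$ [9]. Aleksandrov and Peller [10] prove that the operator modulus of continuity of the absolute value carries a sharp double logarithm. Their work is the closest in technique to this paper, and Appendix A uses multiplier estimates of the kind found there. In approximation theory, it is known that best approximation in $\ell_p$ need not be uniformly Lipschitz [11], and that near-best approximation from a finite-dimensional subspace can be [12].

None of these results gives the optimum over all estimators, because an estimator may adapt its shrinkage to the whole spectrum, or may not be spectral at all. That optimum is determined here for every unitarily invariant norm. Adaptation turns out to reduce the worst-case growth from $\log N$ to $\log\log N$, and no further.

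Section II states the problem. Section III constructs the estimator and proves the matching converse. Section IV compares it with exact projections, and Section V concludes. The proofs are in the Appendix.

### Notation

$\mathbb H^N$ and $\mathbb H^N_+$ are the $N\times N$ Hermitian and positive semidefinite matrices. The symbols $\dagger$, $\circ$, and $\succeq$ denote conjugate transposition, the entrywise product, and the semidefinite order. The all-ones matrix is $\mathbf 1$, an indicator is $1\{\cdot\}$, and $x_+=\max(x,0)$. The $n\times n$ matrix $[1\{a<b\}]$ is $\Delta_n$. The divided difference of $f$ is $f[x,y]$, with $f[x,x]=f'(x)$.

Throughout, $\|\cdot\|$ is a unitarily invariant norm with gauge function $g$, normalized by $g(1,0,\dots,0)=1$. The constants implied by $C$, $O(\cdot)$, and $\asymp$ are universal.

## II. Problem Formulation

Let $S=(K\sigma^2)^{-1}\sum_{i=1}^K r_ir_i^\dagger$ be the sample covariance matrix, normalized by the noise floor $\sigma^2$. Its eigenvalues are $d_1\ge\dots\ge d_N$. Fix $N\ge3$ and $1<\kappa<\infty$. The constraint set of [1] is the closed convex set

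$$\mathcal C=\{X\in\mathbb H^N:\ X\succeq I,\ \lambda_{\max}(X)\le\kappa\lambda_{\min}(X)\}.$$

It is the union over $u\ge1$ of the sets $\mathcal B_u=\{X: uI\preceq X\preceq\kappa uI\}$. By Mirsky's inequality [13], as in [1], the distances from $S$ to $\mathcal B_u$ and to $\mathcal C$ are

$$D(S,u)=g\big([(u-d_i)_++(d_i-\kappa u)_+]_{i=1}^N\big),\qquad \delta(S)=\min_{u\ge1}D(S,u).$$

Both are 1-Lipschitz in $S$. Moreover, $D$ is convex in $u$ and tends to infinity with $u$.

A **retraction** is a map $R:\mathbb H^N_+\to\mathcal C$ with $R(S)=S$ for $S\in\mathcal C$. Its sensitivity, and the optimal sensitivity, are

$$L(R)=\sup_{S\ne S'}\frac{\|R(S)-R(S')\|}{\|S-S'\|},\qquad L^\star=\inf_R L(R)\ge1 .$$

For instance, replacing a snapshot $r$ by $r'$ moves the estimate by at most $L(R)(r^\dagger r+r'^\dagger r')/(K\sigma^2)$, whatever the distribution of the data.

A retraction is an **$\eta$-projection** if $\|R(S)-S\|\le(1+\eta)\delta(S)$ for all $S$. Let $L^\star_\eta$ be the infimum of $L(R)$ over these maps. The estimators of [1] have $\eta=0$. If the normalized true covariance $M$ lies in $\mathcal C$, every $\eta$-projection satisfies

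$$\|R(S)-M\|\le(2+\eta)\|S-M\|,$$

so it is consistent whenever $S$ is. The goal is to find $L^\star$ and an $\eta$-projection that comes close to it.

## III. Derivation of the Optimal Sensitivity and of an Estimator Attaining It

Let $\varphi(a)$ be the norm of an orthogonal projector of rank $a$. Give each index $a\in\{1,\dots,N\}$ the *level* $\ell(a)=\lfloor\log_2\varphi(a)\rfloor$, and put $J=\ell(N)$.

For a matrix $E$ of any size with singular values $\sigma_1\ge\sigma_2\ge\cdots$, define

$$\|E\|_{\rm d}=g(\sigma_1,\sigma_1,\sigma_2,\sigma_2,\dots),$$

where the list is cut, or padded with zeros, to length $N$. This is a unitarily invariant norm. If $E$ is $m\times n$ with $m+n\le N$, it is the norm of the $N\times N$ Hermitian matrix whose only nonzero blocks are the off-diagonal blocks $E$ and $E^\dagger$. Set

$$\mu(\Psi)=\max_{E\ne0}\frac{\|\Psi\circ E\|_{\rm d}}{\|E\|_{\rm d}},\qquad T=\big[1\{\ell(a)<\ell(b)\}\big]_{a,b=1}^N,\qquad \tau=\mu(T).$$

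Thus $\tau$ is the norm of a block triangular truncation in which a new block starts each time $\varphi$ doubles. It does not depend on $\kappa$. The main result, Theorem III.6, says that $L^\star$ is essentially $\tau$.

### A. The Estimator

Clipping has two sources of instability: the corners of the clipping function, and the dependence of the clipping level on the data. The first is treated by rounding the corners, the second by averaging over all nearly optimal levels.

Using the standard smoothing $\rho(x)=\frac12\big(x+\sqrt{x^2+4\epsilon^2}\big)$ of $x_+$ [14], define

$$f_{u,\epsilon}(x)=u+\rho(x-u)-\rho(x-\kappa u).$$

Since $0<\rho'<1$, $x_+\le\rho(x)\le x_++\epsilon$, and $0<\partial_\epsilon\rho\le1$,

$$u\le f_{u,\epsilon}\le\kappa u,\qquad |f_{u,\epsilon}(x)-\min(\kappa u,\max(x,u))|\le\epsilon,\qquad|\partial_\epsilon f_{u,\epsilon}|\le1.\tag{1}$$

Fix $0<\eta\le1$. Put $R_\eta(S)=S$ if $S\in\mathcal C$. Otherwise put

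$$R_\eta(S)=\frac{\int_1^\infty w(S,u)\,f_{u,\epsilon(S)}(S)\,du}{\int_1^\infty w(S,u)\,du},\tag{2}$$

where

$$w(S,u)=\Big(\big(1+\tfrac\eta2\big)\delta(S)-D(S,u)\Big)_+,\qquad\epsilon(S)=\frac{\eta\,\delta(S)}{2\varphi(N)}.$$

This estimator keeps the sample eigenvectors. It requires one eigendecomposition, the scalar minimization defining $\delta(S)$, and scalar integrals over a bounded interval.

Its derivative involves the matrices $Q(s,t)=[s_a/(s_a+t_b)]$, where $s$ and $t$ are positive vectors. Only a few eigenvalues can violate the constraints by a large amount, and the next lemma exploits this.

**Lemma III.1.** *Let $0<\theta\le1$, $n\le N$, and $\theta/\varphi(N)\le s_a\le1/\varphi(a)$ for $a=1,\dots,n$. Then, for every positive vector $t$,*

$$\mu(Q(s,t))\le\tau+9+\tfrac14\log(1/\theta).$$

*Proof:* See Appendix B.

**Lemma III.2.** *Let $u\ge1$, $\delta_0>0$, and $\epsilon=\eta\delta_0/(2\varphi(N))$. At every $S$ with $D(S,u)\le2\delta_0$, the derivative of $S\mapsto f_{u,\epsilon}(S)$ has norm at most $\tau+17+\frac14\log(6/\eta)$.*

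*Proof:* See Appendix C.

**Theorem III.3.** *The map $R_\eta$ is an $\eta$-projection, and $L(R_\eta)\le\tau+160/\eta$.*

*Proof:* See Appendix D.

### B. The Converse

The classical device of averaging over a compact group reduces arbitrary retractions to shrinkage estimators.

**Lemma III.4.** *Let $R$ be a retraction with $L=L(R)<\infty$. Then the Haar average $\bar R(S)=\int U^\dagger R(USU^\dagger)U\,dU$ is a retraction with $L(\bar R)\le L$. If $S=\operatorname{diag}(x_a)$, then $\bar R(S)=\operatorname{diag}(y_a)$, with $y_a=y_b$ whenever $x_a=x_b$. Moreover,*

$$\mu\left(\left[\frac{y_a-y_b}{x_a-x_b}\right]_{a\in A,\,b\in B}\right)\le L$$

*for all index sets $A,B$ such that $x_a\ne x_b$ on $A\times B$.*

*Proof:* See Appendix E.

A shrinkage estimator may still choose a different shrinkage function for each $S$. However, an eigenvalue with a high multiplicity is expensive to move. Suitably chosen multiplicities therefore force a corner at all but $O(\log L)$ of the $J+1$ scales.

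**Lemma III.5.** *Let $R$ be a retraction with $L=L(R)<\infty$, and let $h=\lceil\log_2(224L^2)\rceil$. Let $T_h$ be $T$ with all rows and columns of level above $J-h$ set to zero. Then $\mu(T_h)\le L+10$.*

*Proof:* See Appendix F.

**Theorem III.6.** *For every unitarily invariant norm, every $N$, and every $\kappa>1$,*

$$\tau-\frac1\pi\log\log(\tau+3)-C\ \le\ L^\star\ \le\ \tau+160 .\tag{3}$$

*In particular, $L^\star\asymp1+\tau$, and $L^\star/\tau\to1$ uniformly as $\tau\to\infty$.*

*Proof:* See Appendix G.

The bounds (3) also hold for the least Lipschitz constant of a retraction $P$ of $\mathbb H^N$ onto the cone $\mathbb H^N_+$. The proof of the lower bound applies unchanged to $S\mapsto I+P(S-I)$. For the upper bound, the Arzelà–Ascoli theorem gives a limit point of the maps $A\mapsto(R_1(I+zA)-I)/z$ as $z\downarrow0$, and this limit is such a retraction.

### C. Specific Norms

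Let $\Theta_n$ be the norm of $E\mapsto\Delta_n\circ E$ with respect to $\|\cdot\|$.

**Corollary III.7.** *The following hold uniformly in $\kappa$.*

1. *For every unitarily invariant norm, $L^\star\le\frac1\pi\log\log N+C$.*
2. *For the Ky Fan $k$-norm, $L^\star=\frac1\pi\log\log(3k)+O(1)$. In particular, for the nuclear norm,*
$$L^\star=\frac1\pi\log\log N+O(1).$$
3. *For the Schatten $p$-norm with $1<p<\infty$,*
$$L^\star\asymp\min\left\{\frac{p^2}{p-1},\ \log\Big(2+\frac{\log N}{p}\Big)\right\}.$$
4. *Let $g$ be a gauge function on all finite sequences. Then $L^\star$ is bounded in $N$ if and only if $\sup_n\Theta_n<\infty$ or $\sup_n\varphi(n)<\infty$.*

*Proof:* See Appendix G.

The first alternative in item 4 is the known condition for clipping at a fixed level [7]. The second says that the norm is equivalent to the spectral norm. Hence, up to equivalence, the spectral norm is the only norm that admits a dimension-free retraction although fixed clipping is not dimension-free.

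## IV. Performance Analysis

This section compares the optimum with the sensitivity of exact projections. The comparison is analytical and concerns the worst case.

### A. Nuclear and Schatten Norms

For these norms, exact minimization of the distance costs a power of $N$. The mechanism is commutative and is of the type studied in [11], [12].

**Theorem IV.1.**

1. *For the nuclear norm, with $N\ge4\kappa$ and $0\le\eta\le1$,*
$$L^\star_\eta\ge\frac1{16\eta+64/N}.$$
*Consequently $L_0^\star\ge N/64$, and $L^\star_\eta\asymp\log\log N+1/\eta$ for $1/N\le\eta\le1$.*
2. *For the Schatten $p$-norm, $L_0^\star\ge N^{1/p}$ if $1<p<2$, and $L_0^\star\ge N^{1/p}/(2\kappa)$ if $2<p<\infty$.*

*Proof:* See Appendix H.

Both terms in Theorem III.3 are therefore necessary in general. The Frobenius norm, where $L_0^\star=1$, is exceptional among the Schatten norms with finite $p$.

### B. Spectral Norm

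Here nearest points are not unique, and the choice among them matters. The distance is

$$\delta=\max\Big\{0,\ 1-d_N,\ \frac{d_1-\kappa d_N}{1+\kappa}\Big\}.\tag{4}$$

Put $\beta=\max\{-\delta,\min\{\delta,\kappa-d_1\}\}$. Let $\vartheta=(\delta-\beta)/(d_1-d_N)$ if $\beta<\delta$, and $\vartheta=0$ otherwise. The following construction extends Halmos's shift onto the positive cone [15].

**Theorem IV.2.** *For the spectral norm, the scaled diagonal loading*

$$R_{\rm DL}(S)=(1-\vartheta)S+(\delta+\vartheta d_N)I$$

*is an exact projection with $L(R_{\rm DL})\le2$. The spectral-norm estimator of [1] has sensitivity at least $\frac1\pi\log N-C$.*

*Proof:* See Appendix I.

The table summarizes the comparison for $N\ge4\kappa$.

| Norm | Estimator of [1] | Best exact projection | Best retraction |
|---|---|---|---|
| Frobenius | $1$ | $1$ | $1$ |
| Spectral | $\ge\frac1\pi\log N-C$ | $\le2$ | $\le2$ |
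| Schatten, $1<p<\infty$, $p\neq2$ | $\ge N^{1/p}/(2\kappa)$ | $\ge N^{1/p}/(2\kappa)$ | $O(p^2/(p-1))$ |
| Nuclear | $\ge N/64$ | $\ge N/64$ | $\frac1\pi\log\log N+O(1)$ |

## V. Conclusions

The least sensitivity with which a noise floor and a condition number bound can be enforced has been found, to leading order, for every unitarily invariant norm. It is governed by the scales at which the norm of a projector doubles, and it is attained by an average of softly clipped sample matrices.

The results have some limits. The numerical constants have not been optimized, so Theorem III.3 describes growth with $N$ and does not promise a gain for small arrays. The lower bounds use full-rank inputs, which correspond to $K\ge N$, while the upper bounds hold for every $K$. No claim is made about the output signal-to-interference-plus-noise ratio. It remains open whether the term $\log\log(\tau+3)$ in (3) can be removed for general norms.

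## Appendix

### A. Auxiliary Facts

Let $\gamma(\Psi)$ be the least value of $(\max_a|x_a|)(\max_b|y_b|)$ over all representations $\Psi_{ab}=\langle x_a,y_b\rangle$ in a Hilbert space. Four published results are used.

- **(F1)** In every unitarily invariant norm, $E\mapsto\Psi\circ E$ has norm at most $\gamma(\Psi)$ [16]. In particular, $\mu\le\gamma$. Equality holds for the spectral norm [17, Ch. 8] and, by duality, for the nuclear norm.
- **(F2)** $\gamma(\Delta_n)=\frac1\pi\log n+O(1)$ [18].
- **(F3)** For the Schatten $p$-norm with $1<p<\infty$, $\Theta_n\le Cp^2/(p-1)$ [19].
- **(F4)** For smooth $f$, the derivative of $S\mapsto f(S)$ at $\operatorname{diag}(x_a)$ is $H\mapsto[f[x_a,x_b]]\circ H$ [13, Ch. V].

Both $\mu$ and $\gamma$ are norms and are submultiplicative under $\circ$. Neither increases when rows or columns are permuted or deleted, or when zero ones are added. In addition, $\gamma$ is unchanged when rows or columns are repeated, and its value on a direct sum is the maximum over the summands.

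The identity $1/(s+t)=\int_0^\infty e^{-sx}e^{-tx}dx$ gives, for $s_a,t_b\ge0$,

$$\gamma\big([1/(s_a+t_b)]\big)\le\frac1{\min s+\min t}.\tag{5}$$

Hence

$$\gamma(Q(s,t))\le\frac{\max s}{\min t},\qquad\gamma(\mathbf 1-Q(s,t))\le\frac{\max t}{\min s}.\tag{6}$$

Give rows and columns the labels $i_a=\lfloor\log_2(1/s_a)\rfloor$ and $k_b=\lfloor\log_2(1/t_b)\rfloor$. Then

$$\gamma\big(Q(s,t)-[1\{i_a<k_b\}]\big)\le6.\tag{7}$$

Indeed, the part of this difference on which $k_b-i_a=r$ is a direct sum. By (6), its $\gamma$-norm is at most $2^{1-r}$ if $r\ge1$, and at most $2^{1+r}$ if $r\le0$. These bounds sum to 6.

Next, if $s_a\le s_a'\le s_a/\theta$ for all $a$, then

$$\gamma\big(Q(s',t)-Q(s,t)\big)\le\tfrac14\log(1/\theta).\tag{8}$$

To see this, differentiate along $v_a=s_a^{1-z}(s_a')^z$, $0\le z\le1$. The derivative has entries $\log(s'_a/s_a)\,v_at_b/(v_a+t_b)^2$. The quantity $v_at_b/(v_a+t_b)^2$ is the inner product of $v_ae^{-v_ax}$ and $t_be^{-t_bx}$ in $L^2((0,\infty),x\,dx)$, and both functions have norm $1/2$.

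Finally, $\varphi(a)$ is nondecreasing and $\varphi(a)/a$ is nonincreasing, as for every symmetric gauge. So each of the levels $0,\dots,J$ is occupied. Let $n_j$ be the number of indices of level at most $j$. For $j\le J-2$,

$$\varphi(\min(N,2n_j))\le2\varphi(n_j)<2^{j+2}\le\varphi(N).$$

Therefore

$$n_{j+1}\ge2n_j\quad(j\le J-2),\qquad n_j\le2^{j+1-J}N\quad(j\le J-1).\tag{9}$$

### B. Proof of Lemma III.1

Replace $s_a$ by $\max(s_a,1/\varphi(N))$. By (8), this costs at most $\frac14\log(1/\theta)$. The row labels now satisfy $\ell(a)\le i_a\le J$. By (7), it suffices to prove that $\mu([1\{i_a<k_b\}])\le\tau+3$.

Remove the rows with label $J$, then the rows with label $J-1$, and then the columns with label at least $J-1$. Each step removes one rectangle of ones and costs at most 1. Columns with label at most 0 vanish. Call the remaining matrix $\Psi$. Its labels lie in $\{0,\dots,J-2\}$, and at most $n_j$ of its rows have label at most $j$.

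There may be many columns with a given label, but they can be compressed. Given $E$, let $E_k$ be its block of columns with label $k$. Let $P_k$ be the coordinate projector onto the rows with label below $k$. The corresponding block of $\Psi\circ E$ is $P_kE_k$, which has rank at most $n_k$.

Choose $V_k$ with at most $n_k$ orthonormal columns such that $P_kE_k=P_kE_kV_kV_k^\dagger$, and let $V=\bigoplus_kV_k$. Then

$$\|\Psi\circ E\|_{\rm d}=\|(\Psi\circ E)V\|_{\rm d}=\|\Psi'\circ(EV)\|_{\rm d},$$

where $\Psi'$ has the same block pattern as $\Psi$, with at most $n_j$ rows and $n_j$ columns of label $j$.

By (9), level $j+1$ contains at least $n_j$ indices. Sending label $j$ to level $j+1$ therefore exhibits $\Psi'$, up to permutations, as a submatrix of $T$. The last norm is thus at most $\tau\|EV\|_{\rm d}\le\tau\|E\|_{\rm d}$. ∎

### C. Proof of Lemma III.2

The identities $\rho(x)-\rho(-x)=x$ and $\rho(x)\rho(-x)=\epsilon^2$ give

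$$\rho[x,y]=\frac{\rho(x)}{\rho(x)+\rho(-y)}.\tag{10}$$

Since $\rho(0)=\epsilon$, it follows from (6) that a matrix of divided differences of $\rho$ at nonpositive arguments has $\gamma$-norm at most 1.

Let $c=(\kappa+1)u/2$, $\omega=(\kappa-1)u/2$, and $y_a=d_a-c$. The function

$$F(y)=f_{u,\epsilon}(c+y)-c=y+\rho(-y-\omega)-\rho(y-\omega)$$

is odd and satisfies $|F|\le\omega$. By (F4), the derivative to be bounded is $H\mapsto\Gamma\circ H$ in the eigenbasis of $S$, where $\Gamma=[F[y_a,y_b]]$. Split the indices into $\mathcal V=\{a:|y_a|>\omega\}$ and its complement $\mathcal W$.

On $\mathcal W\times\mathcal W$ all arguments of $\rho$ are nonpositive, so $\gamma(\Gamma_{\mathcal{WW}})\le3$.

Now consider the rows in $\mathcal V$. Let $B_{ab}$ indicate that $y_a$ and $y_b$ have the same sign, with zero counted as positive. Then $\gamma(B)\le1$ and $\gamma(\mathbf 1-B)\le1$. By oddness and (10), on these rows

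$$\Gamma=B\circ\big(\mathbf 1-A-Q(s,t)\big)+(\mathbf 1-B)\circ G,$$

where $s_a=\rho(|y_a|-\omega)$, $t_b=\rho(\omega-|y_b|)$, and

$$A_{ab}=\rho[-|y_a|-\omega,\,-|y_b|-\omega],\qquad G_{ab}=\frac{F(|y_a|)+F(|y_b|)}{|y_a|+|y_b|}.$$

Here $\gamma(A)\le1$, and (5) gives $\gamma(G)\le2\omega/\omega=2$.

On $\mathcal V\times\mathcal V$ we have $t_b\le\epsilon\le s_a$, so $\gamma(\mathbf 1-Q)\le1$ and $\gamma(\Gamma_{\mathcal{VV}})\le4$. On $\mathcal V\times\mathcal W$ we have $\mu(\Gamma_{\mathcal{VW}})\le\mu(Q)+4$.

Renumber $\mathcal V$ so that $|y_a|$ is nonincreasing. Then $(|y_a|-\omega)\varphi(a)\le D(S,u)\le2\delta_0$, and so

$$\epsilon\le s_a\le3\delta_0/\varphi(a).$$

After division of $s$ and $t$ by $3\delta_0$, Lemma III.1 applies with $\theta=\eta/6$.

The block diagonal part of $\Gamma\circ H$ has norm at most $4\|H\|$. Its off-diagonal part has norm $\|\Gamma_{\mathcal{VW}}\circ H_{\mathcal{VW}}\|_{\rm d}$. Also $\|H_{\mathcal{VW}}\|_{\rm d}\le\|H\|$, because the off-diagonal part of $H$ is $\frac12(H-ZHZ)$ for a diagonal sign matrix $Z$. Altogether,

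$$\|\Gamma\circ H\|\le\big(4+4+\tau+9+\tfrac14\log(6/\eta)\big)\|H\|.\qquad∎$$

### D. Proof of Theorem III.3

By (1), each matrix $f_{u,\epsilon}(S)$ belongs to $\mathcal B_u$, so $R_\eta(S)\in\mathcal C$ by convexity. Also by (1),

$$\|f_{u,\epsilon(S)}(S)-S\|\le D(S,u)+\tfrac\eta2\delta(S).\tag{11}$$

The right-hand side is at most $(1+\eta)\delta(S)$ wherever $w(S,u)>0$. Thus $R_\eta$ is an $\eta$-projection.

Since the domain is convex, it suffices to prove the Lipschitz bound for each $S$ and all $S'$ sufficiently close to $S$. Write $\xi=\|S'-S\|$. If $S\in\mathcal C$, then

$$\|R_\eta(S')-S\|\le(1+\eta)\delta(S')+\xi\le3\xi.$$

Now suppose that $\delta=\delta(S)>0$ and $\xi\le\eta\delta/10$, so that $S'\notin\mathcal C$. Then

$$|w(S',u)-w(S,u)|\le\tfrac52\xi\le\tfrac14\eta\delta .$$

The same bound holds before taking positive parts. Hence both weights vanish outside the interval

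$$\mathcal U=\{u\ge1:\ D(S,u)\le(1+\tfrac34\eta)\delta\},$$

which has positive finite length $|\mathcal U|$.

Contract $\mathcal U$ by the factor $1/3$ toward a minimizer of $D(S,\cdot)$. By convexity, $w(S,u)\ge\eta\delta/4$ on the contracted interval. Thus $\int w(S,u)\,du\ge\eta\delta|\mathcal U|/12$. The normalized weights $\nu$ and $\nu'$ of $S$ and $S'$ therefore satisfy

$$\int|\nu'-\nu|\,du\le\frac{2\cdot\frac52\xi|\mathcal U|}{\eta\delta|\mathcal U|/12}=\frac{60\xi}{\eta\delta}.\tag{12}$$

With $\epsilon=\epsilon(S)$ and $\epsilon'=\epsilon(S')$, write

$$\begin{aligned}R_\eta(S')-R_\eta(S)={}&\int\big(f_{u,\epsilon'}(S')-f_{u,\epsilon}(S')\big)\nu'\,du\\&+\int\big(f_{u,\epsilon}(S')-f_{u,\epsilon}(S)\big)\nu'\,du\\&+\int\big(f_{u,\epsilon}(S)-S\big)(\nu'-\nu)\,du.\end{aligned}$$

By (1), the first term has norm at most $|\epsilon'-\epsilon|\varphi(N)\le\xi/2$.

For $u\in\mathcal U$, we have $D(\cdot,u)\le2\delta$ on the segment from $S$ to $S'$. So Lemma III.2 bounds the second term by $(\tau+17+\frac14\log(6/\eta))\xi$.

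By (11) and (12), the third term has norm at most $\frac94\delta\cdot60\xi/(\eta\delta)=135\xi/\eta$. The sum is at most $(\tau+160/\eta)\xi$. ∎

### E. Proof of Lemma III.4

The first claim follows from the convexity and unitary invariance of $\mathcal C$ and of the norm. By construction, $\bar R(USU^\dagger)=U\bar R(S)U^\dagger$. Hence $\bar R(S)$ commutes with every unitary that commutes with $S$, which gives the stated diagonal form.

Given $E$ indexed by $A\times B$, let $X$ be the skew-Hermitian matrix with $X_{ab}=E_{ab}/(x_b-x_a)$ on $A\times B$, vanishing outside $A\times B$ and $B\times A$. Apply the Lipschitz inequality to $S$ and $e^{zX}Se^{-zX}$, divide by $z$, and let $z\downarrow0$. This gives

$$\|X\bar R(S)-\bar R(S)X\|\le L\|XS-SX\|.$$

The two commutators are Hermitian. Their only nonzero blocks are, respectively, $[(y_a-y_b)/(x_a-x_b)]\circ E$ and $E$, together with the adjoints of these. The claim follows from the definition of $\|\cdot\|_{\rm d}$. ∎

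### F. Proof of Lemma III.5

Note that $h\ge8$. If $J<h$, then $T_h=0$ and there is nothing to prove. Otherwise let $J'=J-h$. For $0\le j\le J'$, let $m_j$ be the number of indices of level $j$, and set

$$s_j=c\,2^{(J'-j)/2},\qquad q_j=\big\lceil2^{-(J'-j)/2}N/16\big\rceil .$$

Choose $c>0$ so small that $s_0\le\min(1,\kappa-1)$.

By (9), $m_j\le q_j$ and $\sum_jm_j\le N/128$. Since $J'+1\le2^{J'}\le N/256$, we also have $\sum_jq_j\le N/4$. There is therefore a diagonal matrix $S\in\mathbb H^N_+$ with entries $1-s_j$ repeated $m_j$ times, $1+s_j$ repeated $q_j$ times, and 1 elsewhere.

Raising the entries below 1 to 1 gives a matrix $S_0\in\mathcal C$, and

$$\|S-S_0\|\le\sum_js_j\varphi(m_j)\le\sum_js_j2^{j+1}\le7c\,2^{J'}.$$

Write the entries of $\bar R(S)$ that correspond to $1+s_j$ and $1-s_j$ as $1+\alpha_js_j$ and $1+\beta_js_j$, respectively. Feasibility gives $\beta_j\ge0$. Since $\bar R(S_0)=S_0$,

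$$|\alpha_j-1|\,s_j\varphi(q_j)\le\|\bar R(S)-S_0\|\le7Lc\,2^{J'}.$$

On the other hand, $s_j\varphi(q_j)\ge s_jq_j\varphi(N)/N\ge c\,2^J/16$. Hence

$$|\alpha_j-1|\le112L\,2^{-h}\le\frac1{2L}.$$

Apply Lemma III.4 with all the entries below 1 as rows. As columns, take $m_k$ of the copies of $1+s_k$ for each $k$. The resulting matrix $\Lambda$ has $\mu(\Lambda)\le L$, and its value on block $(j,k)$ is

$$\Lambda_{jk}=\frac{\alpha_ks_k-\beta_js_j}{s_j+s_k}=\alpha_k-(\alpha_k+\beta_j)Q_{jk},\qquad Q_{jk}=\frac{s_j}{s_j+s_k}.$$

Solving for the block matrix $Q$ and using (5),

$$\mu(Q)\le\frac{\mu(\Lambda)+\max_k\alpha_k}{\min_k\alpha_k}\le\Big(L+\frac32\Big)\Big(1+\frac1L\Big)\le L+4.$$

Finally, $Q_{jk}=1/(1+2^{(j-k)/2})$, and the blocks of $Q$ have the sizes of the levels $0,\dots,J'$. Summing over block diagonals gives

$$\gamma\big(Q-[1\{j<k\}]\big)\le\tfrac12+2\sum_{n\ge1}2^{-n/2}<6.$$

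Thus $\mu(T_h)\le L+10$. ∎

### G. Proofs of Theorem III.6 and Corollary III.7

*Theorem III.6.* The upper bound is Theorem III.3 with $\eta=1$. For the lower bound, take a retraction with constant $L$. We may assume $L\le\tau$. The matrix $T-T_h$ has entries

$$1\{\max(\ell(a),J-h)<\max(\ell(b),J-h)\}.$$

It is obtained from a submatrix of $\Delta_{h+1}$ by repeating rows and columns. Lemma III.5 therefore gives

$$\tau\le L+10+\gamma(\Delta_{h+1}).$$

Since $h+1\le10+2\log_2\tau$, (F2) completes the proof.

*Corollary III.7.* The matrix $T$ is $\Delta_{J+1}$ with repeated rows and columns. It also equals $\Delta_N-B\circ\Delta_N$, where $B=[1\{\ell(a)=\ell(b)\}]$ has $\gamma(B)=1$. Moreover, $\|E\|\le\|E\|_{\rm d}\le2\|E\|$ for matrices of size at most $N\times N$. Hence

$$\tfrac12\Theta_{J+1}\le\tau\le\min\{4\Theta_N,\ \gamma(\Delta_{J+1})\}.\tag{13}$$

1) Combine (3), (13), and (F2) with $J\le\log_2N$.

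2) Here $J=\lfloor\log_2k\rfloor$, and the upper bound follows in the same way. For the lower bound, we may assume that $J$ exceeds a universal constant and that $L\le\log J$. Then $h\le J/2$, and $T_h$ contains $\Delta_n$ with $n=J-h+1\ge J/2$ and $2n\le k$. On $n\times n$ matrices, $\|\cdot\|_{\rm d}$ is twice the nuclear norm. Lemma III.5 and (F1) give $L+10\ge\gamma(\Delta_n)$, and (F2) concludes.

3) Here $J=\lfloor(\log_2N)/p\rfloor$. The upper bound follows from (13), (F2), and (F3). Let $q=\max(p,p/(p-1))$, so that $q\asymp p^2/(p-1)$. Comparison with the spectral norm if $p\ge2$, and with the nuclear norm if $p\le2$, gives

$$\Theta_n\ge n^{-1/q}\gamma(\Delta_n).$$

Take $n=\min(J+1,\lfloor e^q\rfloor)$, and use $\Theta_{J+1}\ge\Theta_n$, (F2), and $L^\star\asymp1+\tau$.

4) By (13), either condition keeps $\tau$ bounded. If both fail, then $J\to\infty$ and $\Theta_{J+1}\to\infty$ as $N\to\infty$, so $\tau\to\infty$. ∎

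### H. Proof of Theorem IV.1

1) Let $k=\lfloor N/(4\kappa)\rfloor$, $z=\kappa k$, and $m=\lfloor4\eta z\rfloor+2$. Then $N/8\le z\le N/4$, and it suffices to show that every $\eta$-projection has $L(R)\ge z/(4m)$. We may assume $m<z/4$, since $L(R)\ge1$.

Put $l=\lceil z\rceil-m$, so that $k+l+2m\le N$. Choose $v\ge1$ with $v+1\le\kappa v$. For $x\in\{0,1\}$, let $S_x$ be diagonal with the following entries, in this order:

- $k$ entries equal to $\kappa(v+1)$;
- $l$ entries equal to $v$;
- $2m$ entries equal to $v+x$;
- all other entries equal to $v+1$.

Then $\delta(S_0)\le D(S_0,v)=z$ and $\delta(S_1)\le D(S_1,v+1)=l$.

Let $\kappa(v+y_x)$ be the mean of the first $k$ diagonal entries of $R(S_x)$. By the condition number bound, every diagonal entry of $R(S_x)$ is at least $v+y_x$. The nuclear norm dominates the sum of the moduli of the diagonal entries. Therefore

$$(1+\eta)z\ge z(1-y_0)+(l+2m)y_0,\qquad(1+\eta)l\ge z(1-y_1)+ly_1.$$

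Since $l+2m-z\ge m$ and $z-l>m-1\ge4\eta z$, these inequalities give $y_0\le1/4$ and $y_1\ge3/4$. Thus

$$\|R(S_1)-R(S_0)\|\ge z(y_1-y_0)\ge z/2,\qquad\|S_1-S_0\|=2m.$$

This proves the lower bound. The order of $L^\star_\eta$ then follows from Theorem III.3, (13), and Corollary III.7.

2) The norm is strictly convex, so the exact projection is unique. Take

$$S=\operatorname{diag}(x_i)=\operatorname{diag}(2\kappa+e_1,\,2-e_2,\dots,2-e_N),$$

with $e_2=1$, $0<e_i\le1$ for $i\ge3$, and $\kappa e_1^{p-1}=\sum_{i\ge2}e_i^{p-1}$. The last equation says that $u=2$ minimizes $D(S,u)$.

Under small diagonal perturbations, the projection is $\operatorname{diag}(\kappa u,u,\dots,u)$, with $u$ the perturbed minimizer. Implicit differentiation gives

$$du=\frac{\kappa e_1^{p-2}\,dx_1+\sum_{i\ge2}e_i^{p-2}\,dx_i}{\kappa^2e_1^{p-2}+\sum_{i\ge2}e_i^{p-2}}.$$

Also, $L_0^\star\ge N^{1/p}|\partial u/\partial x_i|$ for every $i$.

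If $p<2$, let $e_3\to0$ with $e_4,\dots,e_N$ fixed. Then $\partial u/\partial x_3\to1$. If $p>2$, let $e_3,\dots,e_N\to0$. Then $e_1\to\kappa^{-1/(p-1)}$, so $\kappa^2e_1^{p-2}\ge1$ in the limit, and the limit of $\partial u/\partial x_1$ is at least $1/(2\kappa)$. ∎

### I. Proof of Theorem IV.2

For $r\ge0$, the condition $\delta(S)\le r$ is equivalent to $d_N+r\ge\max\{1,(d_1-r)/\kappa\}$. This gives (4), with equality in the last inequality at $r=\delta$ when $\delta>0$.

If $\beta<\delta$, then $\delta>0$ and

$$d_1+\beta=\max\{d_1-\delta,\kappa\}=\kappa(d_N+\delta).$$

Consequently $d_1-d_N\ge\delta-\beta+\kappa-1$. It follows that $0\le\vartheta<1$, and that $\vartheta=0$ near every $S$ with $d_1=d_N$.

In all cases, the extreme eigenvalues of $R_{\rm DL}(S)$ are $d_N+\delta\ge1$ and $d_1+\beta\le\kappa(d_N+\delta)$. Every eigenvalue moves by an amount in $[\beta,\delta]\subset[-\delta,\delta]$. So $R_{\rm DL}$ is an exact projection.

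Consider a segment with direction $H$, where $\|H\|=1$. Along it, $d_1$, $d_N$, $\delta$, and $\beta$ are 1-Lipschitz, and $R_{\rm DL}$ is locally Lipschitz. Near points with $d_1=d_N$, the map is $S+\delta I$, which is 2-Lipschitz. Elsewhere put $Y=(S-d_NI)/(d_1-d_N)$. Almost everywhere,

$$\dot R_{\rm DL}=(1-\vartheta)H+(\dot\delta+\vartheta\dot d_N)(I-Y)+(\dot\beta+\vartheta\dot d_1)Y.$$

Since $0\preceq Y\preceq I$, the norm of this derivative is at most $(1-\vartheta)+(1+\vartheta)=2$.

The last claim adapts the classical argument for the absolute value [6]. The estimator of [1] maps $d_i$ to $\min(\kappa u^\star,\max(d_i,1,u^\star))$, where $u^\star\ge1/\kappa$ is the lowest value that minimizes the distance. It is unitarily equivariant, so it equals its own Haar average.

Let $n=\lfloor(N-1)/2\rfloor$. Take $S$ diagonal with entries $1-s_a$ and $1+t_b$ for $a,b\le n$, and with the remaining entries equal to $\kappa$. For small positive $s$ and $t$, the value $u=1$ is a minimizer, so $u^\star\le1$. Also

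$$\kappa u^\star\ge\kappa-\delta(S)\ge1+\max_bt_b.$$

Thus $1-s_a$ is mapped to 1, and $1+t_b$ is unchanged. By Lemma III.4 and (F1), the sensitivity is at least $\gamma([t_b/(s_a+t_b)])$.

Choose $s_a=cz^{2a}$ and $t_b=cz^{2b-1}$, with $c=c(z)$ small, and let $z\to\infty$. The matrix tends to $\Delta_n$, and (F2) completes the proof. ∎

## References

[1] A. Aubry, A. De Maio, and L. Pallotta, "A geometric approach to covariance matrix estimation and its applications to radar problems," *IEEE Trans. Signal Process.*, vol. 66, 2018; arXiv:1704.06074.

[2] M. Steiner and K. Gerlach, "Fast converging adaptive processor for a structured covariance matrix," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 36, 2000.

[3] A. Aubry, A. De Maio, L. Pallotta, and A. Farina, "Maximum likelihood estimation of a structured covariance matrix with a condition number constraint," *IEEE Trans. Signal Process.*, vol. 60, 2012.

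[4] M. Tanaka and K. Nakata, "Positive definite matrix approximation with condition number constraint," *Optim. Lett.*, vol. 8, 2014.

[5] T. Kato, "Continuity of the map $S\mapsto|S|$ for linear operators," *Proc. Japan Acad.*, vol. 49, 1973.

[6] E. B. Davies, "Lipschitz continuity of functions of operators in the Schatten classes," *J. London Math. Soc.*, vol. 37, 1988.

[7] H. Kosaki, "Unitarily invariant norms under which the map $A\mapsto|A|$ is Lipschitz continuous," *Publ. Res. Inst. Math. Sci.*, vol. 28, 1992.

[8] D. Potapov and F. Sukochev, "Operator-Lipschitz functions in Schatten–von Neumann classes," *Acta Math.*, vol. 207, 2011.

[9] M. Caspers, S. Montgomery-Smith, D. Potapov, and F. Sukochev, "The best constants for operator Lipschitz functions on Schatten classes," *J. Funct. Anal.*, vol. 267, 2014; arXiv:1209.3948.

[10] A. B. Aleksandrov and V. V. Peller, "Estimates of operator moduli of continuity," *J. Funct. Anal.*, vol. 261, 2011; arXiv:1104.3553.

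[11] R. Holmes and B. Kripke, "Smoothness of approximation," *Michigan Math. J.*, vol. 15, 1968.

[12] P. V. Al'brekht, "Orders of moduli of continuity of operators of almost best approximation," *Mat. Sb.*, vol. 185, 1994.

[13] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[14] B. Chen and P. T. Harker, "A non-interior-point continuation method for linear complementarity problems," *SIAM J. Matrix Anal. Appl.*, vol. 14, 1993.

[15] P. R. Halmos, "Positive approximants of operators," *Indiana Univ. Math. J.*, vol. 21, 1972.

[16] T. Ando, R. A. Horn, and C. R. Johnson, "The singular values of a Hadamard product: a basic inequality," *Linear Multilinear Algebra*, vol. 21, 1987.

[17] V. Paulsen, *Completely Bounded Maps and Operator Algebras*. Cambridge Univ. Press, 2002.

[18] J. R. Angelos, C. C. Cowen, and S. K. Narayan, "Triangular truncation and finding the norm of a Hadamard multiplier," *Linear Algebra Appl.*, vol. 170, 1992.

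[19] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*. Amer. Math. Soc., 1970.
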